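# Storage Versus Cold Start in Lipschitz Contextual Bandits: A Caching Law for Every Arrival Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A retrieval system with limited storage must forget users, and a forgotten user who returns is cold again. We determine the cost of this forgetting, up to polylogarithmic factors in regret and storage, for every individual sequence of user arrivals and video uploads. The setting is a stochastic contextual bandit with Lipschitz rewards on arbitrary finite metric spaces. The sequence is fixed in advance, videos are never removed, and the catalog index is free read-only data. We show that the minimax regret with $M$ bits is the optimal cost of an explicit offline caching problem. The lower bound covers every learner, including those that know the whole sequence and code their memory across users. The upper bound is attained online. For horizon $T$ and $b$-bit identifiers, $b\ge\log T$, one algorithm uses $O(Mb\log^4T)$ bits and, on every sequence, has regret within a factor $O(\log^7T)$ of the minimax regret of $M$-bit learners built for that sequence. On a fixed grid catalog it also adapts to an unknown near-optimality dimension. As an application, we obtain the joint dependence of regret on horizon, storage and context drift, up to logarithms.**

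***Index Terms*—Contextual bandit, video retrieval, cold start, space complexity, caching, minimax regret**

## I. Introduction

Feng, Zhou, Xu, Ji and Wu [1] model personalized video retrieval as a contextual bandit and give two algorithms. ACT keeps the whole history, so it can serve a new user from the records of similar users. SACT keeps summaries on a fixed partition of the contexts. It needs sublinear storage but starts more slowly. The authors leave further reductions of space and time as future work. Behind their two designs lies a basic question: *given a storage budget and the traffic that actually arrives, how much cold-start loss is unavoidable?*

A worst-case rate cannot answer this question. Suppose the same users make the same numbers of requests, once in long sessions and once finely interleaved. In the first order a user can be forgotten when the session ends. In the second, many users must be remembered at once. The answer must therefore depend on the order of arrivals.

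There are two obstacles. First, a learner must decide what to keep without knowing who will return or how expensive a user is to learn. A burst of one-time visitors costs little, yet it can flush every established user from a least-recently-used store. Second, a lower bound cannot assume that memory consists of user records. A learner may keep a fraction of a bit about each of many users. It may also keep parities of their preferences, so that relearning one user reveals another.

We overcome both obstacles by comparing learners with offline *storage plans*. A plan holds at most $S$ contexts at a time. It pays a cold-start price whenever it loads a context, and it pays for each request according to the nearest sufficiently accurate context that it holds. Let $P(\sigma,S)$ be the least cost of a plan for the arrival sequence $\sigma$. Our contributions are as follows. They assume Lipschitz rewards, a sequence that does not react to the learner, and a catalog that can only grow.

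- An online algorithm with $O(S\log^2T)$ records has regret $O(\log^3T)\,P(\sigma,S)$ on every $\sigma$ (Theorem 1).
- Every learner with $M$ bits, even one that knows $\sigma$, has worst-case regret $\Omega\big(P(\sigma,O(M\log^2T))/\log^4T\big)$ (Theorem 2). Neither bound depends on the dimensions of the two spaces.
- Consequently, foresight and coding together gain only polylogarithmic factors in regret, and factors polynomial in the identifier length and $\log T$ in storage (Theorem 3). This holds for every prefix of the sequence, and so covers the cold-start period. For most budgets, no extra storage is needed if a larger regret factor is accepted (Corollary 1).
- On grid spaces with a fixed catalog, we find the minimax rate, up to logarithms, for every drift speed and every budget above order $\log^3T$ bits (Theorem 4).

Section II reviews related work, and Section III formulates the problem. Sections IV and V prove the upper and lower bounds. Section VI treats space and time, Section VII treats drifting contexts, and Section VIII concludes.

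## II. Related Work

Zooming and tree-based algorithms attain regret governed by the near-optimality dimension [2]–[4]. Slivkins [5] extends zooming to arbitrary context sequences with similarity information. Zheng *et al.* [6] study arriving arms without contexts. None of these works determines the optimal regret under a storage limit.

Without contexts, very little storage is needed. Liau *et al.* [7] handle finitely many arms with a constant number of words. Zhu and Huang [8] attain the zooming rate with $O(\log T)$ bits. Our subroutine for a single record borrows their idea of testing one candidate at a time against a coarser benchmark. Running such a learner in each cell of a fixed context grid already improves the storage of SACT, but it cannot exploit the order of arrivals. Joint limits on memory and batches are studied, without contexts, in [9], [10]. Zou *et al.* [11] limit the number of states that a contextual learner can consult at decision time, for i.i.d. contexts. We limit everything that the learner retains. We know of no earlier characterization of memory-limited bandit regret on individual context sequences.

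Our benchmark is a relative of similarity caching [12] and of caching with rejection penalties [13]. Comparison with a smaller offline cache goes back to Sleator and Tarjan [14], and guarantees for most cache sizes to Young [15]. The algorithm uses randomized admission as in Meyerson [16], heavy-tailed budgets in the spirit of universal restarts [17], and cost-proportional lifetimes in the spirit of [15]. In these caching models, memory consists of stored objects by definition. Here that has to be justified.

The lower bound follows a classical pattern for time–space trade-offs: cut time into windows, prove a direct product bound, and sum over the starting states [18], [19]. Direct product bounds with a separate budget for each task are known for decision trees [20]. We also use ball-growing decompositions [21] and a standard bandit change of measure [22].

## III. Problem Formulation

### A. System Model

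Fix $T\ge4$, and put $L=\lceil\log_2T\rceil+1$ and $\epsilon_k=2^{-k}$. Contexts and videos form finite metric spaces $(\mathcal C,s)$ and $(\mathcal V,l)$, with $l\le1$. Each context and each video has an identifier of $b$ bits, where $b\ge L$. The videos $v_1,v_2,\dots$ are listed in upload order.

A *trace* is a sequence $\sigma=(c_t,V_t)_t$ of between $1$ and $T$ rounds. Here $c_t\in\mathcal C$, and the catalogs $V_1\subseteq V_2\subseteq\cdots$ are prefixes of the list. To normalize the scale, we assume that $V_1$ contains a video at distance more than $1/2$ from $v_1$. The trace is fixed before learning starts.

In round $t$ the learner sees $(c_t,V_t)$ and plays $a_t\in V_t$. It receives a reward in $\{0,1\}$ with conditional mean $\mu(a_t,c_t)$. Rewards in $[0,1]$ reduce to this case by randomized rounding. Write

$$\mu_t^*(c)=\max_{v\in V_t}\mu(v,c),\qquad \Delta_t(v,c)=\mu_t^*(c)-\mu(v,c).$$

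The regret is $R=\mathbb E\sum_t\Delta_t(a_t,c_t)$.

**Assumption 1 (Lipschitz condition).** *For all $v,c,c'$, we have $|\mu(v,c)-\mu(v,c')|\le s(c,c')$. For all $t$ and $c$, some maximizer $v^*\in V_t$ satisfies $\Delta_t(v,c)\le l(v^*,v)$ for all $v\in V_t$.*

This is the smoothness condition of [1], with metric dissimilarities and with the Lipschitz constant known and absorbed into $s$. Let $\mathcal F$ be the class of such $\mu$. Our hard instances will be 1-Lipschitz in both arguments.

### B. Storage Model

An *$M$-bit learner*, $M\ge1$, carries a state in $\{0,1\}^M$ from each round to the next. As with the cover tree in [1], the catalog and an index that depends only on the catalog are free read-only data.

A *clairvoyant* learner may also use, free of charge, the round number, the entire trace and an unlimited random seed. Its action and update rules are arbitrary. For a class $\mathcal F'$, define

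$$R^*(\sigma,M,\mathcal F')=\inf_{\text{clairvoyant $M$-bit learners}}\ \sup_{\mu\in\mathcal F'}R .$$

### C. Video Index

For $1\le k\le L$, form the list $\mathcal N_k$ by scanning the videos in order and keeping each one that is more than $\epsilon_k$ from all those kept before. Let $K_k(t)=|\mathcal N_k\cap V_t|$. Every video of $V_t$ is within $\epsilon_k$ of $\mathcal N_k\cap V_t$, and $K_k(t)\ge2$. Also $K_k(t)\le K_{k+1}(t)$, since a ball of radius $\epsilon_{k+1}$ contains at most one point of $\mathcal N_k$.

Suppose the catalog is fixed, and write $\Delta$ for $\Delta_t$. A *block* is a set of consecutive videos in the list. Let $m_h(x)$ be the least number of blocks of diameter at most $\epsilon_h$ that cover $\{v:\Delta(v,x)\le112\epsilon_h\}$. If the list follows a cover tree depth first, the clusters of the tree are blocks.

The *grid catalog* is the fixed catalog $\{0,2^{-L},\dots,1-2^{-L}\}^D$ with the sup norm, listed depth first along the dyadic tree from the origin. Fix $A\ge2\cdot900^D$. For real $d\in[0,D]$, let $\mathcal F_d\subseteq\mathcal F$ be the class of near-optimality dimension $d$. That is, for every $x$ and every $0\le h\le L$, the set $\{v:\Delta(v,x)\le112\epsilon_h\}$ meets at most $A2^{dh}$ dyadic cubes of side $\epsilon_h$.

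### D. Storage Plans

A *lease* is a triple $\lambda=(x,k,I)$ of a context $x$, a level $k\in\{1,\dots,L\}$ and an interval $I$ of rounds. It stands for knowing a video of accuracy about $\epsilon_k$ for $x$ during $I$. A *plan of size $S$* is a finite family of leases such that each round lies in at most $S$ of their intervals. The service cost of round $t$ is

$$e_t=\min\Big\{1,\ \min_{(x,k,I):\,t\in I}\max\{\epsilon_k,\ s(x,c_t)\}\Big\}.$$

For a price function $w\ge1$, define

$$P_w(\sigma,S)=\min_{\text{plans of size }S}\Big[\sum_\lambda w(\lambda)+\sum_te_t\Big].\tag{1}$$

This quantity lies in $[1,T]$ and is nonincreasing in $S$. We use three prices:

$$w_{\rm all}=2^kK_k(\max I),\qquad w_\mu=\sum_{h=0}^k2^hm_h(x),\qquad w_d=2^{(d+1)k}.$$

The second is defined for fixed catalogs, and the third for the grid catalog. If $\mu\in\mathcal F_d$, then $w_\mu\le2Aw_d$. The quantity $P_{w_{\rm all}}$ depends only on the trace and the two metrics.

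## IV. Lottery Cache Algorithm

### A. Algorithm Description

The lottery cache algorithm (LC) takes $T$ and an integer $S\ge1$ as input. It keeps a set of records and a miss counter $X_k$ for each level $k\le L$. Put $\Lambda=2L$ and $\rho_n=\sqrt{\Lambda/n}$, with $\rho_0=\infty$.

*1) Records:* A level-$k$ record contains:

- a center $x\in\mathcal C$;
- a pointer $p$ into $\mathcal N_k$, initially $1$;
- the sample count $n$, initially $0$, and the sample mean $\widehat\mu$ of the entry at $p$;
- an incumbent video and value $(u,\beta)$, initially $(v_1,0)$;
- a credit and an expiry number.

The record *covers* $c$ if $s(x,c)\le2\epsilon_k$. It is *ready* in round $t$ if $p>K_k(t)$. An upload can make a ready record unready. Its next step costs $\kappa_n=\lceil2^k\min\{1,\rho_n\}\rceil$ units of credit.

*2) Tickets:* A ticket is an independent random integer $B\in\{1,\dots,T\}$ with $\Pr(B\ge i)=1/i$. Thus $\mathbb EB\le1+\ln T\le L$. One ticket sets both how much a new record may explore and how long it lives.

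**Algorithm 1: One round of LC**

1. Set $(u',\beta')=(v_1,0)$.
2. For $k=1,\dots,L$:
   - *Miss.* Suppose no level-$k$ record covers $c_t$. Increase $X_k$ by one and delete the level-$k$ records with expiry $X_k$. Draw a ticket $B$. Create a record with center $c_t$, credit $7\Lambda B$ and expiry $X_k+2SB$. Play $u'$ and end the round.
   - Otherwise take any covering record. If it is ready, set $(u',\beta')$ to its $(u,\beta)$ and continue. If it is not, apply *Work* to it and end the round.
3. If the loop finishes, play $u'$.

**Algorithm 2: The *Work* function at level $k$**

1. Subtract $\kappa_n$ from the credit. Let $v$ be entry $p$ of $\mathcal N_k$.
2. *Reject.* Suppose $n\ge1$ and $\widehat\mu+8\rho_n\le\beta'$. Move $p$ past the longest run of available entries, starting at $v$, that lie within $\rho_n$ of $v$. Set $n=0$ and play $u'$.
3. *Sample.* Otherwise play $v$ and update $n$ and $\widehat\mu$. If now $n=\Lambda4^k$, the test is *complete*. In that case replace $(u,\beta)$ by $(v,\widehat\mu-5\epsilon_k)$ if this increases $\beta$, advance $p$ by one, and set $n=0$.

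*3) Removal:* At the end of each round, a record is deleted if its credit is less than the cost of its next step. If some level would ever hold more than $12SL$ records, LC *overflows*: it stops learning and plays $v_1$ from then on.

### B. Regret Analysis

We analyze LC without the overflow rule until the proof of Theorem 1. A *test* consists of the steps that one record spends on one entry. At level $k$ we always have $\rho_n\ge\epsilon_k$.

Let $\mathcal G$ be the event that every test, after each number $n\ge1$ of samples, satisfies

$$|\widehat\mu-\mu(v,x)|\le\rho_n+2\epsilon_k\le3\rho_n.\tag{2}$$

Samples come from contexts within $2\epsilon_k$ of the center, and at most one test starts in each round. The Azuma–Hoeffding inequality and a union bound over the starting round and $n$ give $\Pr(\mathcal G^c)\le2T^2e^{-2\Lambda}\le1/T$.

**Lemma 1.** *On $\mathcal G$, the following hold.*

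*(a) If a level-$k$ record is ready in round $t$ and covers $c$, then $\beta\le\mu(u,c)$ and $\mu_t^*(c)\le\beta+11\epsilon_k$.*

*(b) A miss at level $k$ has regret at most $22\epsilon_k$. A Work step at level $k$, begun with count $n$, has regret at most $35\min\{1,\rho_n\}\le35\epsilon_k\kappa_n$.*

*Proof:* We use induction on $k$. The pair $(v_1,0)$ satisfies (a) for $k=0$. By (a) for level $k-1$, every round $\tau$ that reaches level $k$ satisfies

$$\beta'\le\mu(u',c_\tau)\le\mu^*_\tau(c_\tau)\le\beta'+22\epsilon_k.\tag{3}$$

This bounds the regret of misses and rejections. A sample taken with count $n\ge1$ has $\widehat\mu>\beta'-8\rho_n$. By (2), $\mu(v,c_\tau)\ge\beta'-13\rho_n$, so its regret is at most $35\rho_n$. Regret never exceeds $1$, so (b) follows.

The inequality $\beta\le\mu(u,c)$ holds initially. It is preserved because a complete test has $\widehat\mu-5\epsilon_k\le\mu(v,x)-2\epsilon_k\le\mu(v,c)$.

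For the other inequality, take $v^*$ from Assumption 1 for round $t$ and the center $x$. Take $v^\circ\in\mathcal N_k\cap V_t$ within $\epsilon_k$ of $v^*$. Suppose the record rejected $v$ in a round $\tau\le t$. Since catalogs grow, (3) gives $\mu_t^*(x)\ge\mu^*_\tau(x)\ge\beta'-2\epsilon_k$. By (2), $\mu(v,x)\le\beta'-5\rho_n$. Hence

$$l(v^*,v)\ge\Delta_t(v,x)\ge3\rho_n,$$

and so $l(v^\circ,v)\ge2\rho_n$. No rejection therefore moves the pointer past $v^\circ$. As the record is ready, the test of $v^\circ$ was completed. Thus

$$\beta\ge\mu(v^\circ,x)-8\epsilon_k\ge\mu_t^*(x)-9\epsilon_k\ge\mu^*_t(c)-11\epsilon_k.\qquad∎$$

In the next two lemmas, $w$ is $w_{\rm all}$ or, for a fixed catalog, $w_\mu$. Both are integer valued and nondecreasing in the level.

**Lemma 2.** *Let $\lambda=(x,k',I)$ be a lease, and let $k\le k'$. Suppose a level-$k$ record is created during $I$, with center within $\epsilon_k$ of $x$ and ticket $B\ge2^kw(\lambda)$. On $\mathcal G$, it is not deleted for lack of credit during $I$.*

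*Proof:* A test that reaches count $n\ge1$ is charged at most

$$\sum_{i=0}^n\kappa_i\le2^{k+1}\big(1+2\sqrt{\Lambda n}\big)\le6\Lambda2^k/\rho_n .$$

It suffices to show that $\sum1/\rho_n\le w(\lambda)$, where the sum is over the record's tests up to the end of $I$, each at the largest count it has reached. The remaining credit is then always at least $\Lambda2^kw(\lambda)\ge2^k$, which pays for any step.

For $w_{\rm all}$, there are at most $K_k(\max I)$ tests, and each has $1/\rho_n\le2^k$.

For $w_\mu$, assign to a test the least $h\ge0$ with $\epsilon_h\le\rho_n$. Then $h\le k$ and $1/\rho_n\le2^h$. We claim that the tested video satisfies $\Delta(v,x)\le112\epsilon_h$. This is trivial for $h=0$. For $h\ge1$ we have $\rho_n<2\epsilon_h\le1$, so $n\ge2$. By Lemma 1(b), the $n$-th sample had regret at most $35\rho_{n-1}\le50\rho_n$, at a context within $3\epsilon_k$ of $x$. Hence $\Delta(v,x)\le50\rho_n+6\epsilon_k\le112\epsilon_h$.

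A block of diameter at most $\epsilon_h$ contains at most one test assigned $h$. To see this, consider the first such test. If it is unfinished, it is the record's last test. If it is rejected, the pointer leaves the block. If it is complete, then $h=k$ and the block has no other entry of $\mathcal N_k$. So at most $m_h(x)$ tests are assigned $h$, and the sum is at most $w_\mu(\lambda)$. ∎

The next lemma is the core of the upper bound. From now on, $X_k$ denotes the final number of level-$k$ misses.

**Lemma 3.** *For every plan of size $S$ and every level $k$,*

$$\mathbb EX_k\le2\,\#\{t:e_t>\epsilon_k\}+2^{k+2}\sum_\lambda w(\lambda).$$

*Proof:* Assign each round with $e_t\le\epsilon_k$ to a lease that attains $e_t$. That lease has level at least $k$, and its context is within $\epsilon_k$ of $c_t$. For a lease $\lambda$ with interval $I$, let $X_\lambda$ count the level-$k$ misses in rounds assigned to $\lambda$. Let $Y_\lambda$ count all level-$k$ misses in $I$, and put $q=2^kw(\lambda)$. We claim that

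$$\mathbb EX_\lambda\le2q+\frac{\mathbb EY_\lambda}{2S}.\tag{4}$$

This is trivial if $q>T$. Otherwise, call a miss counted by $X_\lambda$ a *win* if its ticket is at least $q$. Each ticket is independent of the past, so the expected number of wins is $\mathbb EX_\lambda/q$.

The record created by a win covers every round assigned to $\lambda$. On $\mathcal G$, Lemma 2 shows that it survives until $I$ ends or at least $2Sq$ further level-$k$ misses have occurred. So on $\mathcal G$ there are at most $1+Y_\lambda/(2Sq)$ wins. The event $\mathcal G^c$ adds at most $T\Pr(\mathcal G^c)\le1$ in expectation. This proves (4).

The plan has size $S$, so $\sum_\lambda Y_\lambda\le SX_k$. Summing (4) gives

$$\mathbb EX_k\le\#\{t:e_t>\epsilon_k\}+2^{k+1}\sum_\lambda w(\lambda)+\tfrac12\mathbb EX_k .\qquad∎$$

**Theorem 1 (Regret Bound of LC).** *LC uses $O(SL^2b)$ bits. For every trace and every $\mu\in\mathcal F$,*

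$$R\le2001\,L^3\,P_{w_{\rm all}}(\sigma,S).$$

*If the catalog is fixed, the same bound also holds with $w_\mu$ in place of $w_{\rm all}$.*

*Proof:* A plan never needs more than $T$ leases, so we may replace $S$ by $\min\{S,T\}$. LC then holds at most $12SL^2$ records of $O(b)$ bits each.

We first bound the probability of overflow. Draw the tickets $B_1,B_2,\dots$ of each level in advance. After its $i$-th miss, a level holds at most $\sum_{j\le i}\mathbb I\{2SB_j>i-j\}$ records. This is a sum of independent indicators with mean at most $2S\,\mathbb EB\le2SL$. By the Chernoff bound, it reaches $12SL$ with probability at most $2^{-12SL}$. A union bound over levels and misses shows that overflow has probability at most $1/T$.

Overflow and $\mathcal G^c$ thus contribute at most $2$ to the regret. On $\mathcal G$, rounds in which the loop finishes contribute at most $11T\epsilon_L\le6$. A level-$k$ miss contributes at most $22\epsilon_k$. The record that it creates contributes at most $35\epsilon_k\cdot7\Lambda B=490L\epsilon_kB$ through Work steps. By Wald's identity and $L\ge3$,

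$$R\le8+500L^2\sum_k\epsilon_k\,\mathbb EX_k .$$

Apply Lemma 3 to an optimal plan. Since $\sum_{k:\epsilon_k<e}\epsilon_k\le2e$,

$$\sum_k\epsilon_k\,\mathbb EX_k\le4\sum_te_t+4L\sum_\lambda w(\lambda)\le4L\,P_w(\sigma,S).$$

Finally, $P_w\ge1$ absorbs the additive constant. ∎

## V. Lower Bound for Clairvoyant Learners

Fix a trace and a clairvoyant $M$-bit learner. We will turn the learner's regret guarantee into a cheap storage plan.

### A. Hard Instances

For each level $k$, suppose we are given a list $Z_k$ of videos, in upload order, with mutual distances at least $\epsilon_k$. Let $J_k(t)=|Z_k\cap V_t|$, and suppose $J_k(1)\ge2$. The lists will be chosen in the proof of Theorem 2.

*1) Splitting the contexts:* Fix $k$ and put $\gamma=\epsilon_k/(2L)$.

**Lemma 4.** *The contexts of the trace can be partitioned into clusters, colored with at most $L$ colors, with two properties. Each cluster lies within $\epsilon_k$ of one of its points, called its center. Distinct clusters of the same color are more than $2\gamma$ apart.*

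*Proof:* To form a color, let $Y$ be the set of uncolored contexts. Pick $x\in Y$, and let $Y_i$ be the set of points of $Y$ within $2\gamma i$ of $x$. Take the least $i\ge0$ with $|Y_{i+1}|\le2|Y_i|$. Then $i\le\log_2T\le L$. Make $Y_i$ a cluster, remove $Y_{i+1}$ from $Y$, and repeat until $Y$ is empty. This colors at least half of the uncolored contexts. After $L$ colors, none remain. ∎

*2) Splitting time:* For $1\le j<L$, let *epoch* $j$ be the interval of rounds with $2^j\le J_k(t)<2^{j+1}$. Epoch $L$ consists of the rounds with $J_k(t)\ge2^L$.

*3) The prior:* Fix a level $k$, a nonempty epoch $E$ with index $j$, and a color with clusters $G_1,G_2,\dots$. Put

$$K=2^j,\qquad N=K4^k,$$

and let $Z=\{z_1,\dots,z_K\}$ be the first $K$ entries of $Z_k$. All of them are available during $E$, and $z_1$ is always available. Define

$$y_i(c)=(\gamma-s(c,G_i))_+,\qquad \psi_a(v)=(1-2l(v,z_a)/\epsilon_k)_+ .$$

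The functions $y_i$ have disjoint supports. The functions $\psi_a$ also have disjoint supports, which we denote by $\mathcal B_a$. Let $\phi_0=\psi_1/2$, and let $\phi_a=\max\{\psi_1/2,\psi_a\}$ for $2\le a\le K$. Set

$$\mu_\theta(v,c)=\frac12-\frac14\,l(v,Z)+\sum_iy_i(c)\,\phi_{\theta_i}(v).\tag{5}$$

The $\theta_i$ are independent. Each equals $0$ with probability $1/2$, and is otherwise uniform on $\{2,\dots,K\}$.

The sum in (5) is also a maximum. Hence $\mu_\theta$ is 1-Lipschitz in $c$ and $(1/4+1/L)$-Lipschitz in $v$. Its values lie in $[1/4,3/4]$, and $\mu_\theta\in\mathcal F$.

Round $t$ *belongs to task $i$* if $y_i(c_t)>0$. In such a round, all rewards depend on $\theta$ only through $\theta_i$. The round is a *core round* of task $i$ if $t\in E$ and $c_t\in G_i$. For an interval $I$, let $N_i(I)$ count the core rounds of task $i$ in $I$. Put

$$\Phi(I)=\sum_i\min\{1,\ N_i(I)/N\}.$$

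### B. Regret Analysis

Let $\ell_i$ be the sum of $\Delta_t(a_t,c_t)$ over the rounds of task $i$ in $I$. Probabilities below include the draw of $\theta$.

**Lemma 5.** *Let $N'=\min\{N,N_i(I)\}$. Every deterministic learner that plays only the rounds of task $i$ in $I$ satisfies $\Pr(\ell_i\ge\gamma N'/4)\ge1/4$.*

*Proof:* Write $y_t=y_i(c_t)$. Stop the learner as soon as $\sum_ty_t\mathbb I\{a_t\notin\mathcal B_1\}$ exceeds $\gamma N'/2$, before it sees the reward of that round. Let $\mathcal E$ be the event that it is never stopped.

If $\theta_i=0$, playing outside $\mathcal B_1$ has regret at least $y_t/2$. So $\ell_i\ge\gamma N'/4$ on $\mathcal E^c$. If $\theta_i\ne0$, playing inside $\mathcal B_1$ in a core round has regret at least $\gamma/2$. On $\mathcal E$ this happens at least $N'/2$ times, so again $\ell_i\ge\gamma N'/4$.

Let $Q_a$ be the law of the stopped observations given $\theta_i=a$. The means under $0$ and $a$ differ only on $\mathcal B_a$, and by at most $y_t\le\gamma$. For Bernoulli means $p,p'\in[1/4,3/4]$, the divergence is at most $\frac{16}3(p-p')^2$. The chain rule and the stopping rule give

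$$\frac1{K-1}\sum_{a=2}^K\mathrm{KL}(Q_0\|Q_a)\le\frac2K\cdot\frac{16}3\cdot\frac{\gamma^2N}2=\frac4{3L^2}\le\frac12 .$$

By Pinsker's and Jensen's inequalities, the average of $Q_a(\mathcal E)$ is at least $Q_0(\mathcal E)-1/2$. The desired probability is therefore at least $\frac12Q_0(\mathcal E^c)+\frac12\big(Q_0(\mathcal E)-\frac12\big)=\frac14$. ∎

Put $\alpha=4/(\gamma N)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, Lemma 5 gives

$$\mathbb Ee^{-\alpha\ell_i}\le1-\tfrac14\big(1-e^{-N'/N}\big)\le e^{-N'/(8N)}.\tag{6}$$

Interleaving the tasks does not help the learner.

**Lemma 6.** *Consider a deterministic learner that starts at the beginning of $I$ with no information about $\theta$, and has unlimited memory during $I$. Then $\mathbb E\exp(-\alpha\sum_i\ell_i)\le e^{-\Phi(I)/8}$.*

*Proof:* Generate each reward by comparing its mean with an independent uniform variable. Condition on these variables in the rounds that belong to no task, where the means do not depend on $\theta$. The actions are now functions of the earlier rewards in task rounds.

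A *history* $H$ of task $i$ lists actions and rewards for an initial segment of its rounds in $I$. If $H$ covers all these rounds, define

$$U_i(H)=\mathbb E_{\theta_i}\big[p_{\theta_i}(H)\,e^{-\alpha\ell_i(\theta_i,H)}\big],$$

where $p_{\theta_i}(H)$ is the likelihood of the rewards given the actions. Otherwise define

$$U_i(H)=\max_v\sum_{r\in\{0,1\}}U_i(H,v,r),$$

where $v$ ranges over the videos available in the task's next round. By backward induction, $U_i(\emptyset)$ is the largest value of $\mathbb Ee^{-\alpha\ell_i}$ over deterministic single-task learners. It is therefore bounded by (6).

The $\theta_i$ are independent, so

$$\mathbb E\exp\Big(-\alpha\sum_i\ell_i\Big)=\sum_{\mathbf r}\prod_iU_i(H_i(\mathbf r)),$$

where $\mathbf r$ ranges over all reward sequences in task rounds. Sum over the last reward. The last action is determined by the earlier rewards, and only one factor changes. By the recursion, the result is at most the same expression with the last round removed. Repeating this gives the bound $\prod_iU_i(\emptyset)\le e^{-\Phi(I)/8}$. ∎

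**Lemma 7.** *Under the prior (5), the expected regret of a clairvoyant $M$-bit learner during $I$ is at least*

$$\frac{\gamma N}{32}\big(\Phi(I)-8M\ln2\big).$$

*If $I$ starts at round $1$, it is at least $\gamma N\Phi(I)/32$.*

*Proof:* Condition on the seed. For $\zeta\in\{0,1\}^M$, let $\ell^\zeta$ be the value of $\sum_i\ell_i$ when the learner is placed in state $\zeta$ at the start of $I$. Use the same $\theta$ and the same uniform reward variables for every $\zeta$. Lemma 6 applies to each fixed $\zeta$.

The true value $\ell=\sum_i\ell_i$ equals one of the $\ell^\zeta$, however the true state depends on the past. Thus

$$\mathbb Ee^{-\alpha\ell}\le\sum_\zeta\mathbb Ee^{-\alpha\ell^\zeta}\le2^Me^{-\Phi(I)/8}.$$

Jensen's inequality gives $\alpha\,\mathbb E\ell\ge\Phi(I)/8-M\ln2$. Rounds outside the tasks have nonnegative regret. At round $1$ the state is determined by the seed, so the factor $2^M$ is absent. ∎

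**Theorem 2 (Lower Bound).** *For every trace and every $M\ge1$,*

$$R^*(\sigma,M,\mathcal F)\ge\frac{P_{w_{\rm all}}(\sigma,16L^2M)}{384L^4}.$$

*On the grid catalog, for every $d\in[0,D]$, the same inequality holds with $\mathcal F_d$ and $w_d$ in place of $\mathcal F$ and $w_{\rm all}$.*

*Proof:* Let $\bar R$ be the learner's largest regret over all instances (5), for all levels, epochs and colors. We construct a plan of size $16L^2M$ whose cost under the price $2^kJ_k(\max I)$ is at most $384L^4\bar R$.

*Step 1: Windows.* Fix a level, a nonempty epoch $E$ and a color. Cut $E$ into consecutive windows, closing each window $I$ as soon as $\Phi(I)\ge16M$. The last window may remain open. One round raises $\Phi$ by at most $1/N<1$, so every window has $\Phi(I)<16M+1$.

By Lemma 7, each closed window has expected regret at least $\gamma N\Phi(I)/64$. The open window has $\Phi$ no larger than that of the whole trace. The latter is at most $32\bar R/(\gamma N)$, by the second part of Lemma 7. Hence

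$$\epsilon_kN\sum_I\Phi(I)\le\frac{96\,\epsilon_k}{\gamma}\,\bar R=192L\bar R.\tag{7}$$

*Step 2: Leases.* Call $G_i$ *heavy* in window $I$ if $N_i(I)\ge N$. For each heavy cluster, take the lease $(x_i,k,I)$, where $x_i$ is its center. A window has at most $16M$ heavy clusters. For a fixed level and color, the windows of all epochs are disjoint. So all these leases together form a plan of size $16L^2M$.

No cluster is heavy when $j=L$ or $k=L$, because then $N>T$. Each lease therefore has $j<L$, and its price is at most $2^k\cdot2K=2\epsilon_kN$.

*Step 3: Cost.* At each level, a round is a core round of exactly one cluster in exactly one window. Call the round *unserved at level $k$* if that cluster is not heavy there. Every round is unserved at level $L$. If $k$ is the first level at which round $t$ is unserved, then $e_t\le\epsilon_{k-1}=2\epsilon_k$. We may therefore pay for all service costs by charging $2\epsilon_k$ for each round unserved at level $k$.

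A cluster in a window then costs at most $2\epsilon_kN\min\{1,N_i(I)/N\}$, whether or not it is heavy. By (7), each choice of level, epoch and color costs at most $384L\bar R$. There are at most $L^3$ choices, which gives the claimed cost.

*Step 4: Choice of lists.* Taking $Z_k=\mathcal N_k$ proves the first statement.

For the second, put $f_0=0$ and $f_h=\max\{1,\lceil dh\rceil\}$ for $h\ge1$. Then $0\le f_h-f_{h-1}\le D$. Let $Z_k$ consist of the grid points whose binary digits all vanish, except possibly digit $h$ of the first $f_h-f_{h-1}$ coordinates, for $1\le h\le k$. These points are at mutual distance at least $\epsilon_k$. There are $2^{f_k}\ge\max\{2,2^{dk}\}$ of them, so the price $2^kJ_k$ is at least $w_d$.

It remains to check that the instances lie in $\mathcal F_d$. For every $h$, the set $Z_k$ meets at most $2^{f_h}\le2\cdot2^{dh}$ dyadic cubes of side $\epsilon_h$. In (5), the first two terms and the last term are maximized at a common point of $Z$. So $\Delta(v,c)\ge l(v,Z)/4$. Every $112\epsilon_h$-optimal video is thus within $448\epsilon_h$ of $Z_k$. Such videos meet at most $897^D\cdot2\cdot2^{dh}\le A2^{dh}$ cubes. ∎

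## VI. Complexity Analysis

**Space complexity.** Run LC with $S=16L^2M$. Theorems 1 and 2, together with $w_\mu\le2Aw_d$ on $\mathcal F_d$, give our main result.

**Theorem 3 (Optimality on Every Trace).** *For every $M\ge1$, LC with $O(ML^4b)$ bits satisfies, on every trace,*

$$\sup_{\mu\in\mathcal F}R\le O(L^7)\,R^*(\sigma,M,\mathcal F).$$

*On the grid catalog, the same algorithm satisfies, for every trace and every $d\in[0,D]$,*

$$\sup_{\mu\in\mathcal F_d}R\le O(AL^7)\,R^*(\sigma,M,\mathcal F_d).$$

*The implied constants are absolute.*

LC uses $T$ only as an upper bound on the length of the trace. Theorem 3 therefore applies to every prefix, against a clairvoyant learner tailored to that prefix. In this sense, limited storage causes no cold-start loss beyond what the budget itself forces, up to the stated factors.

For most budgets, the extra storage can be dropped, as in Young's loose competitiveness [15].

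**Corollary 1.** *For each $M$ there is an online learner with $M$ bits such that the following holds. For every trace and every $\delta\in(0,1)$, there is a set of $\tau\in[0,1]$ of measure at least $1-\delta$ on which the learner with $M=\lceil T^\tau\rceil$ bits satisfies*

$$\sup_{\mu\in\mathcal F}R\le b^{O(1/\delta)}\,R^*(\sigma,M,\mathcal F).$$

*Proof:* Let $\Gamma=O(L^2b)$, with $\Gamma\ge1$, be such that LC uses at most $\Gamma S$ bits. Run LC with $S=\lfloor M/\Gamma\rfloor$. If $S=0$, always play $v_1$, which has regret at most $P_{w_{\rm all}}(\sigma,0)$.

The function $g(\tau)=\log_TP_{w_{\rm all}}(\sigma,\lfloor T^\tau\rfloor)$ is nonincreasing on $\mathbb R$ and takes values in $[0,1]$. Put $p=\log_T\Gamma$ and $q=\log_T(32L^2)$. By Theorems 1 and 2, the regret ratio is at most $O(L^7)\,T^{g(\tau-p)-g(\tau+q)}$. Moreover,

$$\int_0^1\big(g(\tau-p)-g(\tau+q)\big)\,d\tau=\int_{-p}^qg-\int_{1-p}^{1+q}g\le p+q .$$

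By Markov's inequality, outside a set of measure at most $\delta$ the ratio is at most $O(L^7)(32L^2\Gamma)^{1/\delta}$. Since $b\ge L\ge3$, this is $b^{O(1/\delta)}$. ∎

**Time complexity.** In a general metric space, a round needs at most $12SL^2$ context distance evaluations, plus the pointer move in *Work*.

Now let the contexts form a grid in $[0,1]^{d_C}$ with the sup norm. The centers at level $k$ are more than $2\epsilon_k$ apart, because a record is created only at an uncovered context. A lookup therefore needs $3^{d_C}$ dictionary queries. With balanced search trees for centers and expiries, a round takes $O(3^{d_C}L^2)$ word operations, plus one ticket draw and the pointer move.

The pointer move can also be made fast. For the bound with $w_{\rm all}$, it suffices to advance by one entry. On the grid catalog, it suffices to jump by binary search past the largest dyadic cube that contains $v$ and has side at most $\rho_n$. Lemma 1 remains valid because fewer entries are skipped. Lemma 2 remains valid with $m_h$ counting dyadic cubes, which is all that Theorem 3 uses.

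## VII. Results on Drifting Contexts

Formula (1) reduces questions about memory-limited learning to combinatorial calculations. We work out one family of traces.

Use the grid catalog, and let $\mathcal C=\{0,2^{-L},\dots,1-2^{-L}\}^{d_C}$ with the sup norm and $d_C\ge1$. Let $\eta\in[1/T,1]$ be a power of two. A trace of length $T$ has *speed $\eta$* if $s(c_t,c_{t+1})\le\eta$ for all $t$. Define

$$\omega(M)=\min\Big\{\eta^{1/(d+3)},\ \max\big\{T^{-1/(d+d_C+2)},\ M^{-1/d_C}\big\}\Big\}.$$

In this section, constants may depend on $A$, $D$ and $d_C$, and tildes hide powers of $L$.

**Theorem 4.** *Let $M\ge CL^3$ for a sufficiently large constant $C$. With $M$ bits, and without knowing $d$ or $\eta$, LC has regret $\widetilde O(T\omega(M))$ for every trace of speed $\eta$ and every $\mu\in\mathcal F_d$. Some trace of speed $\eta$ has $R^*(\sigma,M,\mathcal F_d)=\widetilde\Omega(T\omega(M))$.*

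*Proof:* Here $b=O(L)$. By Theorems 1 and 2, it suffices to show that $\max_\sigma P_{w_d}(\sigma,S)=\Theta(T\omega)$ for every $S\ge1$, where $\omega=\omega(S)$. Note that $\omega\ge T^{-1/3}$.

*Upper bound.* We give one plan for each term of the minimum. In each case, round the term up to a power of two $\epsilon=\epsilon_k$. If $\epsilon=1$, use the empty plan.

For the first term, cut the trace into at most $2T\eta/\epsilon$ pieces of at most $\epsilon/\eta$ rounds. During each piece, lease its first context at level $k$. The cost is at most $2T\eta\epsilon^{-(d+2)}+T\epsilon\le3T\epsilon$.

For the second term, lease one point in each of the $\epsilon^{-d_C}\le S$ dyadic cubes for the whole trace. The cost is at most $\epsilon^{-(d+d_C+1)}+T\epsilon\le2T\epsilon$.

*Lower bound.* Since $P_{w_d}\ge1$, we may assume $T\ge256$. Choose $\epsilon=\epsilon_k\in(\omega/64,\omega/32]$, so that $k\le L$. The *sites* are the $m=(4\epsilon)^{-d_C}$ contexts whose coordinates are multiples of $4\epsilon$. Order them cyclically with steps of length at most $8\epsilon$. To do so, follow a snake path through the sites, going out along its odd positions and back along its even ones.

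Put $\tau=\lceil8\epsilon/\eta\rceil$. Then $\tau\le T/2$ and $\tau\le\epsilon^{-(d+2)}$. The trace alternates a *stay* of $\tau$ rounds at a site with $\tau$ rounds of travel to the next site. Consider its first $Q=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ stays.

Fix a plan. A lease *serves* a stay if it gives service cost at most $\epsilon$ in some round of that stay. Such a lease serves only one site, and its price is at least $\epsilon^{-(d+1)}\ge\tau\epsilon$. An unserved stay also costs at least $\tau\epsilon$. By the definition of $\omega$, one of the following cases holds.

*Case 1: $\omega\le S^{-1/d_C}$.* Then $m\ge8S$. A lease that serves $q$ stays lasts at least $(q-1)m\tau$ rounds, and all leases together last at most $ST$ rounds. So the number of served stays exceeds the number of serving leases by at most $T/(8\tau)$. The serving leases and the unserved stays therefore number at least $T/(8\tau)$ together. They cost at least $T\epsilon/8$.

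*Case 2: $\omega\le T^{-1/(d+d_C+2)}$.* Then each site has at most $T/(2m)+\tau\le2\epsilon^{-(d+2)}$ stay rounds. Whether or not a lease serves it, a site costs at least $\epsilon/2$ per stay round. The total is at least $Q\tau\epsilon/2\ge T\epsilon/8$. ∎

Theorem 4 has three regimes, limited by data, by storage and by drift. In the drift regime, $O(\log^3T)$ bits give regret $\widetilde O(T\eta^{1/(d+3)})$, with an exponent independent of the context dimension.

Taking $\eta=1$ removes the restriction on the contexts and settles, up to logarithms, the storage question raised in [1]. Table I gives the comparison, writing $d$ for the video dimension in [1].

**TABLE I: Storage for regret $\widetilde O(T^{(d+d_C+1)/(d+d_C+2)})$, logarithms omitted**

| Method | Storage | Needs $d$ |
|---|---|---|
| ACT [1] | $T$ | Yes |
| SACT [1] | $T^{(d+d_C)/(d+d_C+2)}$ | Yes |
| LC | $T^{d_C/(d+d_C+2)}$ | Only to choose the budget |
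| Any clairvoyant learner, worst trace | at least $T^{d_C/(d+d_C+2)}$ | — |

## VIII. Conclusions

For Lipschitz contextual bandits with a growing catalog, the trade-off between storage and cold start on each trace is the offline caching cost (1), up to polylogarithmic factors in regret and storage and the length of an identifier. One online algorithm attains it for every trace, and on a fixed grid catalog it does so for every near-optimality dimension.

The guarantees are pointwise in the trace but minimax over a class of reward functions. The bound with $w_\mu$ holds for each reward function, but we do not claim a matching lower bound for each one. We have not optimized the logarithmic factors. Removing the extra storage at every budget, and allowing videos to be deleted, are not addressed by our proofs.
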